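# Sharp Limits of Similarity-Weighted Transfer for History-Dependent Differential Stochastic Variational Inequalities with Brownian-Type Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Guo, Guo and Wang proved a stability estimate for history-dependent differential stochastic variational inequalities (DSVIs). It motivates their transfer method, which gives a new user a similarity-weighted average of the responses stored for $N$ source users. We determine, up to constant factors, how accurate any such weighting can be. Users differ by a Brownian profile added to the exogenous process, and the weights are constant in time and do not depend on the model. The error is the worst root mean square error over models with bounded Lipschitz data, a strongly monotone second stage, and Hausdorff-Lipschitz feasible sets in dimension at least two.

With convex weights and the best choice of sources, the error has order $(\log N)^{-1/4}$ for the response, $(\log N)^{-1/2}$ for the state recomputed from the transferred response, and $(\log N)^{-3/4}$ for the average of the stored states. For signed weights of absolute sum at most $W$, the last order becomes $(\log N)^{-3/4}(\log(1+\min\{W,N\}))^{-1/2}$. With unrestricted weights, all three errors have order $(\log N)^{-5/4}$. We also obtain the rates for fixed feasible sets and for rougher or smoother Gaussian profiles. In contrast, a nonlinear refitting procedure, which we do not claim is computationally efficient, predicts the state with error $O(N^{-c})$ on the same class.

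**Keywords:** differential variational inequality, transfer learning, moving feasible set, lower bound, linear approximation.

## 1 Introduction

**A question from health monitoring.** Chen, Guo, Guo and Wang [1] study a monitoring system in which a patient's health state is driven by the solution of a history-dependent variational inequality (VI). To avoid solving this VI online, they store the responses of several source patients. A new patient receives a convex combination of these responses, with weights computed from distances between sensor records [1, Section 6.2.1]. The method performs well with ten sources. One may hope to improve it with more sources, a better similarity measure, more neighbours, or negative weights. This paper computes the best worst-case accuracy that these changes can deliver together.

**DSVI and user profiles.** On $\mathcal T=[0,1]$, the system of [1] is

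$$
\dot x(t)=\Pi_{\mathcal X}\Big(x(t)-\mathbb E\big[\Phi(t,\boldsymbol\xi_t,x(t),y(t))\big]\Big)-x(t),\qquad x(0)=0, \tag{1}
$$

where the response $y(t)\in\mathcal Y(t,\boldsymbol\xi_t)$ satisfies

$$
\Big\langle \int_0^tR(s,\boldsymbol\xi_s,x(t),y(t))\,ds+F(t,\boldsymbol\xi_t,x(t),y(t)),\ z-y(t)\Big\rangle\ge0\quad\forall z\in\mathcal Y(t,\boldsymbol\xi_t). \tag{2}
$$

Here $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^m$ and $\boldsymbol\xi_t\in\mathbb R^\ell$. We describe a user by a continuous *profile* $\theta:\mathcal T\to\mathbb R^\ell$ and set $\boldsymbol\xi=\theta+\boldsymbol\zeta$, with a noise process $\boldsymbol\zeta$ common to all users. The solution is written $(x^\theta,y^\theta)$. A *model* is a tuple $(\mathcal X,\mathcal Y,R,F,\Phi,\boldsymbol\zeta)$.

Fix $H\in(0,1)$ and let $\Lambda(s)=\min\{s,1-s\}_+$. The coordinates of the target's profile are independent copies of

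$$
g_*t+\sum_{j\ge0}\sum_{k=0}^{2^j-1}2^{-jH}g_{j,k}\,\Lambda(2^jt-k), \tag{3}
$$

where the coefficients are independent standard normal variables. For $H=1/2$, this is Lévy's construction of Brownian motion.

**Weighted transfer.** Let $1\le W\le\infty$. An *$(N,W)$-rule* consists of continuous source profiles $\theta^1,\dots,\theta^N$ and measurable real functions $w_i(\theta)$ such that

$$
\sum_iw_i(\theta)=1,\qquad \sum_i|w_i(\theta)|\le W.
$$

The rule may be randomized independently of the target. Its weights may use the whole target profile, but they are constant in time and do not depend on the model. The case $W=1$ is that of convex weights, as in [1]. In general, $W$ bounds the amplification of errors in the stored solutions.

A rule produces three predictions:

- the *transferred response* $\hat y=\sum_iw_i(\theta)y^{\theta^i}$;
- the *plug-in state* $\check x$, which solves (1) with the target's own input and with $\hat y$ in place of $y$, as in [1];
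- the *averaged state* $\hat x=\sum_iw_i(\theta)x^{\theta^i}$.

With $\mathsf E$ denoting expectation over the target and the rule, their errors are defined by

$$
e_{\rm resp}^2=\mathsf E\!\int_0^1\!\mathbb E\|\hat y(t)-y^\theta(t)\|^2dt,
$$

$$
e_{\rm plug}^2=\sup_t\mathsf E\|\check x(t)-x^\theta(t)\|^2,\qquad e_{\rm avg}^2=\sup_t\mathsf E\|\hat x(t)-x^\theta(t)\|^2 .
$$

**Accuracy of weighted transfer.** Section 2 defines two classes of models with bounded Lipschitz data and a strongly monotone second stage. In $\mathfrak D_{1/2}$, the feasible set moves in a Lipschitz way with $\xi$, and $m\ge2$. In $\mathfrak D_1$, it does not depend on $\xi$. For $\alpha\in\{1/2,1\}$ and each of the three errors, put

$$
\mathcal E_\bullet(N,W)=\inf_{(N,W)\text{-rules}}\ \sup_{\mathfrak D_\alpha}\ e_\bullet,\qquad \tau=\log(1+\min\{W,N\}).
$$

Our main result, Theorem 8, gives

$$
\mathcal E_{\rm avg}(N,W)\asymp(\log N)^{-\alpha H-1/2}\,\tau^{-1/2} \tag{4}
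$$

uniformly in $N$ and $W$. It also shows that each error below has exact order $(\log N)^{-\gamma}$.

| Weights | Prediction | Exponent $\gamma$ | Brownian, moving sets | Brownian, fixed sets |
|---|---|---|---|---|
| convex | response | $\alpha H$ | $1/4$ | $1/2$ |
| convex | plug-in state | $H$ | $1/2$ | $1/2$ |
| convex | averaged state | $\alpha H+1/2$ | $3/4$ | $1$ |
| unrestricted | all three | $\alpha H+1$ | $5/4$ | $3/2$ |

For comparison, the best $N$ paths approximate Brownian motion in the uniform norm to order $(\log N)^{-1/2}$ [9]. The square-root estimates of [1, Lemma 5 and Theorem 6] therefore give $(\log N)^{-1/4}$ for the response and the state of the nearest source. Among convex rules, this is optimal for the response but not for the state. With moving sets, the plug-in method with convex weights needs $\exp(\Theta(\varepsilon^{-2}))$ sources to reach accuracy $\varepsilon$, and the best unrestricted weighting needs $\exp(\Theta(\varepsilon^{-4/5}))$.

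**Earlier bounds and methods.** The closest lower bounds concern operator learning under Gaussian inputs. Kovachki, Lanthaler and Mhaskar [12] prove logarithmic lower bounds for Lipschitz and $C^k$ operators. Adcock, Griebel and Maier [2] characterize optimal recovery of Lipschitz operators from linear samples, and Adcock, Maier and Parhi [3] treat noisy samples. In those classes no method has an algebraic rate. Theorem 10 shows that the DSVI class does have one, so these lower bounds do not carry over. The upper bounds for Lipschitz operators do not cover moving sets, whose solution maps are only Hölder continuous. To our knowledge, the dependence on $W$ in (4) is new even for fixed sets.

Several of our tools are known:

- The square-root sensitivity to a convex constraint set is classical [4], and our Example 1 is a periodic relative of [1, Example 1].
- Orthogonal or nearly orthogonal ridge functions are used against linear methods in [5, 11, 17].
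- Our weights combine coefficientwise quantization [13], noise operators on the Boolean cube [14], extrapolation over bandwidths [16], and the maximally flat polynomial of wavelet theory [8].
- The refitting argument uses Maurey's sampling method [15] and the Occam bound [6].

The exponent $(1+\alpha)/2$ in the Brownian case of the third row also governs time discretization of SDEs with $\alpha$-Hölder drift [7, 10].

To summarize, for the classes and profiles above, the present paper

- constructs DSVIs that give lower bounds for every choice of sources and model-independent weights;
- attains the rates in (4) and in the table with explicit weights on independently drawn sources; and
- proves an algebraic rate for refitting, which shows that the logarithmic barrier for the state is caused by weighting.

**Organization of the paper.** Section 2 states the assumptions and a stability estimate that is local in time. Section 3 contains the lower bounds, and Section 4 the matching constructions. Section 5 treats refitting. Section 6 lists the remaining questions.

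**Notation.** We write $\|\cdot\|$ for Euclidean and Hilbert norms, $\|\cdot\|_\infty$ for the uniform norm, $d_H$ for Hausdorff distance, $\mathbf e_1$ for the first coordinate vector, and $\mathrm i$ for the imaginary unit. The symbol $\mathbb E$ refers to the noise, defined on a space $\Omega$. The symbols $\mathsf E$ and $\mathsf P$ refer to profiles and rules. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $n,m,\ell,H$ and the constant $L$ below.

## 2 Model Classes and Localized Stability

Fix $L\ge4$. We use a normalized form of the hypotheses of [1], with uniform bounds.

**Assumption 1.**

- **(A1)** The set $\mathcal X$ is closed and convex and contains $0$. The process $\boldsymbol\zeta$ has continuous paths.
- **(A2)** The maps $R,F,\Phi$ are continuous and $L$-Lipschitz in each of $\xi,x,y$. Their norms are at most $L$ whenever $\|y\|\le2$.
- **(A3)** In the variable $y$, the map $R$ is monotone and $F$ is strongly monotone with modulus $1$.
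- **(A4)** The sets $\mathcal Y(t,\xi)$ are nonempty compact convex subsets of $\{\|y\|\le2\}$. With respect to $d_H$, they are continuous in $(t,\xi)$ and $L$-Lipschitz in $\xi$.

Let $\mathfrak D_{1/2}$ be the class of these models, and let $\mathfrak D_1$ be the subclass in which $\mathcal Y$ does not depend on $\xi$. Whenever $\alpha=1/2$, we assume $m\ge2$.

By [1, Theorem 2], under these conditions (1)–(2) has a unique solution for every profile, with $x^\theta$ absolutely continuous and $\mathcal X$-valued. Since the projection is nonexpansive, $\|\dot x^\theta\|\le L$ almost everywhere, and so $\|x^\theta\|_\infty\le L$.

The next lemma follows the argument of [1, Lemma 5 and Theorem 6], but keeps track of how long two inputs differ.

**Lemma 1.** *Take a model in $\mathfrak D_\alpha$ and profiles $\theta,\theta'$. Put $d(t)=\min\{1,\|\theta(t)-\theta'(t)\|\}$. For every $t$ and every noise path,*

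$$
\|x^\theta-x^{\theta'}\|_\infty\le C\!\int_0^1\! d^\alpha,\qquad \|y^\theta(t)-y^{\theta'}(t)\|\le C\Big(d(t)^\alpha+\int_0^1\! d^\alpha\Big). \tag{5}
$$

*The plug-in state of the target $\theta$ satisfies*

$$
\|\check x-x^\theta\|_\infty\le C\!\int_0^1\!\mathbb E\|\hat y-y^\theta\|\,dt,\qquad\text{and}\qquad \|\check x-x^{\theta'}\|_\infty\le C\!\int_0^1\! d\quad\text{if }\hat y=y^{\theta'}. \tag{6}
$$

*Proof.* Let $y,y'$ solve two VIs of the form (2), with operators $\Psi,\Psi'$ and sets $K,K'$. Both operators are bounded by $2L$ on the ball of radius $2$. Test each VI at the feasible point nearest to the other solution and add the inequalities. This gives

$$
\langle\Psi(y)-\Psi'(y'),y-y'\rangle\le4L\,d_H(K,K').
$$

Strong monotonicity yields $\|y-y'\|^2\le4L\,d_H(K,K')+\|\Psi(y')-\Psi'(y')\|\,\|y-y'\|$. Hence

$$
\|y-y'\|\le\sup_{\|z\|\le2}\|\Psi(z)-\Psi'(z)\|+\big(4L\,d_H(K,K')\big)^{1/2}. \tag{7}
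$$

For the two profiles, $d_H(K,K')\le L\,d(t)$, and this distance is zero when $\alpha=1$. The data are bounded and Lipschitz, so

$$
\|y^\theta(t)-y^{\theta'}(t)\|\le C\Big(d(t)^\alpha+\int_0^1d+\|x^\theta(t)-x^{\theta'}(t)\|\Big).
$$

Equation (1) gives

$$
\|\dot x^\theta-\dot x^{\theta'}\|\le C\big(\|x^\theta-x^{\theta'}\|+d+\mathbb E\|y^\theta-y^{\theta'}\|\big).
$$

Gronwall's inequality and $d\le d^\alpha$ prove (5).

The equation for $\check x$ differs from that for $x^\theta$ only in the response. If $\hat y=y^{\theta'}$, it differs from that for $x^{\theta'}$ only in the input. Gronwall's inequality gives (6) in both cases. ∎

## 3 Lower Bounds for Weighted Transfer

The main family of hard models works in two phases. On $[0,1/2]$, the state accumulates a signed sum of about $\log N$ local statistics of the profile. On $[1/2,1]$, the feedback applies a sinusoid to this sum. The frequency of the sinusoid is matched to $W$.

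### 3.1 Oscillating responses from moving segments

**Example 1.** For $0<\beta\le1/2$ and $|u|\le\beta$, let

$$
K(u)=\Big\{\Big(z,\frac{1-uz}{\sqrt{1-u^2}}\Big):|z|\le\beta\Big\}\subset\mathbb R^2 .
$$

This segment lies in the ball of radius $2$. It is tangent to the unit circle at $(u,\sqrt{1-u^2})$, which is therefore its point nearest to the origin. The derivative of the second coordinate in $u$ is $(u-z)(1-u^2)^{-3/2}$. Consequently,

$$
d_H(K(u),K(u'))\le4\beta|u-u'|. \tag{8}
$$

For $\beta=\sqrt r/2$, the map $\xi\mapsto K(\beta\cos(\xi/r))$ is thus $1$-Lipschitz, while its nearest point oscillates with amplitude $\sqrt r/2$.

**Lemma 2.** *Let $0<r\le1$ and $\beta=r^\alpha/2$. Let $u(t,\xi_1)$ and $v(t,x_1)$ be continuous real functions bounded in modulus by $\beta$. Suppose that $u$ is $(\beta/r)$-Lipschitz in $\xi_1$, that $v$ is $4$-Lipschitz in $x_1$, and that at each time one of them vanishes identically. Then there are $F$ and $\mathcal Y$, admissible for $\mathfrak D_\alpha$, such that the solution of (2) with $R=0$ has first coordinate $u+v$.*

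*Proof.* For $\alpha=1$, take $\mathcal Y=[-1,1]\mathbf e_1$ and $F=y-(u+v)\mathbf e_1$.

For $\alpha=1/2$, take $\mathcal Y=K(u)\times\{0\}^{m-2}$ and $F=y-v\mathbf e_1$. By (8), $\mathcal Y$ has Lipschitz constant at most $4\beta^2/r=1$. The response is the projection of $v\mathbf e_1$ onto $\mathcal Y$. When $v=0$, its first coordinate is $u$. When $u=0$, the segment is horizontal and the first coordinate is $v$. ∎

### 3.2 Block statistics of the target profile

For $J\ge1$, set $M=2^{J-1}$, $h=2^{-J}$ and $r=h^H$. Define $X(\theta)\in[-1/4,1/4]^M$ by

$$
X_k(\theta)=\int_0^1\Lambda(s)\cos\Big(\frac{\theta_1((k+s)h)}{r}\Big)ds,\qquad 0\le k<M,
$$

where $\theta_1$ is the first coordinate of $\theta$. Let $\mathcal G$ be generated by the coefficients $g_*$ and $g_{j,k}$, $j<J$, of $\theta_1$.

**Lemma 3.** *The variables $X_k$ are conditionally independent given $\mathcal G$. There is $c_0\in(0,1]$, depending only on $H$, such that the event*

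$$
E=\Big\{\sum_k\operatorname{Var}(X_k\mid\mathcal G)\ge c_0M\Big\}
$$

*has probability at least $1/2$.*

*Proof.* By (3),

$$
\theta_1((k+s)h)/r=A_k+V_ks+B_k(s),\qquad 0\le s\le1.
$$

Here $A_k,V_k$ are $\mathcal G$-measurable. The $B_k$ are independent copies of the double series $B$ in (3), and they are independent of $\mathcal G$. This proves the first claim.

The slopes satisfy

$$
\mathsf EV_k^2=h^{2-2H}\Big(1+\sum_{j<J}2^{2j(1-H)}\Big)\le C.
$$

Choose $V_*$, depending only on $H$, with $\mathsf P(|V_k|>V_*)\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the indices satisfy $|V_k|\le V_*$.

The law of $B$ has full support in the space of continuous functions vanishing at $0$ and $1$. Indeed, finite sums of the hat functions are dense there, and the independent tail of the series tends to zero uniformly. On this space, the functional

$$
B\mapsto\int_0^1\Lambda(s)\cos(A+Vs+B(s))\,ds
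$$

is continuous and takes values arbitrarily close to both $1/4$ and $-1/4$. Its variance is therefore positive. The variance is continuous in $(A,V)$ and periodic in $A$, so it has a positive minimum over $|V|\le V_*$. Take $c_0$ to be half of this minimum. ∎

For the rest of this section, let $M$ be the least power of two with $M\ge8c_0^{-1}\log(2N)$. Put

$$
\eta=\begin{cases}\big(8\log(2W)/(c_0M)\big)^{1/2},&W\le N,\\ 1,&W>N.\end{cases}
$$

Then

$$
M\asymp\log N,\qquad M^{-1/2}\le\eta\le1,\qquad \eta\asymp(\tau/M)^{1/2}. \tag{9}
$$

For $a\in\{-1,1\}^M$, let $f_a(\theta)=\exp(\mathrm i\eta\langle a,X(\theta)\rangle)$.

**Lemma 4.** *For every $(N,W)$-rule with $N\ge3$,*

$$
\mathsf P\Big(\min_i\|X(\theta)-X(\theta^i)\|^2\ge c_0M/4\Big)\ge\frac14, \tag{10}
$$

$$
2^{-M}\sum_a\mathsf E\Big|f_a(\theta)-\sum_iw_i(\theta)f_a(\theta^i)\Big|^2\ge\frac1{16}. \tag{11}
$$

*Proof.* By conditioning, we may assume that the rule is deterministic. Write $v_k=\operatorname{Var}(X_k\mid\mathcal G)$.

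Fix $z\in[-1/4,1/4]^M$. Since $e^{-s}\le1-s/2$ on $[0,1]$, on $E$ we have

$$
\mathsf E\big[e^{-\|X-z\|^2}\mid\mathcal G\big]\le\prod_k(1-v_k/2)\le e^{-c_0M/2}.
$$

Thus $\mathsf P(\|X-z\|^2<c_0M/4\mid\mathcal G)\le e^{-c_0M/4}\le1/(2N)$ on $E$. A union bound over $z=X(\theta^i)$ proves (10). We prove (11) in two cases.

*Case $W\le N$.* We use $0\le\cos s\le e^{-s^2/2}$ for $|s|\le1$. On the event in (10), every source satisfies

$$
0\le2^{-M}\sum_a\overline{f_a(\theta)}f_a(\theta^i)=\prod_k\cos\big(\eta(X_k(\theta)-X_k(\theta^i))\big)\le e^{-\eta^2c_0M/8}=\frac1{2W}.
$$

Multiply the difference inside the modulus in (11) by $\overline{f_a(\theta)}$ and average over $a$. On this event, the result is at least $1-W/(2W)=1/2$. The Cauchy–Schwarz inequality and (10) give (11).

*Case $W>N$.* Now $\eta=1$. Work under the conditional law given $\mathcal G$, on $E$. Let $X_k'$ be a conditionally independent copy of $X_k$. Since $\cos s\le1-s^2/4$ for $|s|\le1$,

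$$
\big|\mathsf E[e^{2\mathrm iX_k}\mid\mathcal G]\big|^2=\mathsf E[\cos(2(X_k-X_k'))\mid\mathcal G]\le1-2v_k\le(1-v_k)^2 .
$$

The $(a,a')$ entry of the Gram matrix of the unit vectors $f_a$ therefore has modulus at most $\prod_{k:a_k\ne a_k'}(1-v_k)$. The absolute row sums, and hence the operator norm, are at most

$$
\prod_k(2-v_k)\le2^Me^{-c_0M/2}.
$$

Let $\mathcal V$ be a complex subspace of $L^2$ of dimension at most $N$. Summing over an orthonormal basis of $\mathcal V$ gives $\sum_a\|\Pi_{\mathcal V}f_a\|^2\le N2^Me^{-c_0M/2}$. Hence

$$
2^{-M}\sum_a\operatorname{dist}(f_a,\mathcal V)^2\ge1-Ne^{-c_0M/2}\ge\frac12 .
$$

Apply this to $\mathcal V=L^2\cap\operatorname{span}\{w_1,\dots,w_N\}$, noting that a combination outside $L^2$ has infinite error. Integration over $E$ gives (11). ∎

### 3.3 Lower bounds for the three transfer errors

**Theorem 5.** *Let the target follow (3), and let $\alpha\in\{1/2,1\}$, with $m\ge2$ if $\alpha=1/2$. For $N\ge3$ and $1\le W\le\infty$, each of the three errors satisfies*

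$$
\mathcal E_\bullet(N,W)\ge c(\log N)^{-\alpha H-1/2}\tau^{-1/2}. \tag{12}
$$

*For convex weights, in addition,*

$$
\mathcal E_{\rm resp}(N,1)\ge c(\log N)^{-\alpha H},\qquad \mathcal E_{\rm plug}(N,1)\ge c(\log N)^{-H}. \tag{13}
$$

*Proof.* All models in this proof have $\mathcal X=\mathbb R^n$, $R=0$ and $\boldsymbol\zeta=0$.

*Proof of (12).* Put $\beta=r^\alpha/2$, $\delta=\beta h/(2\eta)$ and $\sigma(t)=(2t-1)_+^2$. Let $\psi$ be one of the functions

$$
\psi_0(z)=0,\qquad \psi_1(z)=\delta\cos\frac z{2\delta},\qquad \psi_2(z)=\delta\sin\frac z{2\delta}.
$$

Since $|\psi'|\le1/2$, the map $\mathrm{id}+\sigma(t)\psi$ has a $2$-Lipschitz inverse. For $a\in\{-1,1\}^M$, define

$$
u(t,\xi_1)=\beta\sum_{k<M}a_k\Lambda(t/h-k)\cos(\xi_1/r),
$$

$$
v(t,x_1)=\sigma'(t)\,\psi\big((\mathrm{id}+\sigma(t)\psi)^{-1}(x_1)\big).
$$

The function $u$ vanishes for $t\ge1/2$, and $v$ vanishes for $t\le1/2$. Since $0\le\sigma'\le4$, the function $v$ is $4$-Lipschitz in $x_1$. By (9), $|v|\le4\delta=\beta/(M\eta)\le\beta$. Lemma 2 therefore applies.

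Complete the model with $\Phi=-y_1\mathbf e_1$. Then $\dot x_1=y_1=u+v$, and

$$
x_1(1/2)=\beta h\langle a,X(\theta)\rangle,\qquad x_1(t)=x_1(1/2)+\sigma(t)\psi(x_1(1/2))\quad(t\ge1/2).
$$

Write $Z_{a,j}(\theta)$ for $x_1^\theta(1)$ in the model with signs $a$ and $\psi=\psi_j$. We obtain

$$
\delta f_a=(Z_{a,1}-Z_{a,0})+\mathrm i\,(Z_{a,2}-Z_{a,0}).
$$

Suppose a rule has $e_{\rm avg}\le\varepsilon$ for all these models. It applies the same weights to each of them, so its mean square error for $\delta f_a$ is at most $8\varepsilon^2$. By (11) and (9),

$$
\varepsilon\ge\delta/12\ge cM^{-\alpha H-1/2}\tau^{-1/2}.
$$

In these models, $\check x_1(t)=\int_0^t\hat y_1\,ds=\hat x_1(t)$, and the other state coordinates vanish. Thus $e_{\rm plug}=e_{\rm avg}\le e_{\rm resp}$, and (12) follows for all three errors.

*Proof of (13).* Let $z_\theta(t)=\exp(\mathrm i\theta_1(t)/r)$. For convex weights,

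$$
\Big|z_\theta-\sum_iw_iz_{\theta^i}\Big|\ge\sum_iw_i\big(1-\operatorname{Re}(\overline{z_\theta}z_{\theta^i})\big)=\frac12\sum_iw_i|z_\theta-z_{\theta^i}|^2 .
$$

The Cauchy–Schwarz inequality on each block gives

$$
\int_0^1|z_\theta-z_{\theta^i}|^2dt\ge h\|X(\theta)-X(\theta^i)\|^2.
$$

On the event in (10), this is at least $c_0/8$ for every $i$. Therefore

$$
\mathsf E\int_0^1\Big|z_\theta-\sum_iw_iz_{\theta^i}\Big|\,dt\ge\frac{c_0}{64}.
$$

Apply Lemma 2 with $v=0$ and with $u=\beta\cos(\xi_1/r)$ or $u=\beta\sin(\xi_1/r)$. For one of these choices,

$$
\mathsf E\int_0^1|\hat y_1-y_1^\theta|\,dt\ge\frac{c_0\beta}{128}. \tag{14}
$$

Since $\beta\asymp(\log N)^{-\alpha H}$, taking $\Phi=0$ proves the response bound.

For the plug-in bound, use these two second stages with $\alpha=1$. They are admissible for both classes. Take $\Phi=-|y_1-u(t,\xi_1)|\,\mathbf e_1$. The true state is identically zero, whereas $\check x_1(1)=\int_0^1|\hat y_1-y^\theta_1|\,dt$. Now (14) with $\beta=r/2$ completes the proof. ∎

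**Remark 1 (Tuning).** The proof of (12) does not use $\sum_iw_i=1$, so it also covers kernel ridge regression with a prescribed kernel and penalty. The bound $c(\log N)^{-\alpha H-1}$ persists if one of $N$ prescribed deterministic rules is selected with knowledge of the model, before the target is drawn. Indeed, all predictions of the $Z_{a,j}$ then lie in the span of $N^2$ functions, and the second case of Lemma 4 applies with $N^2$ in place of $N$.

**Remark 2 (History in place of feedback).** For $\alpha=1$, the bound on $\mathcal E_{\rm avg}$ also holds for data that do not depend on $x$. With $u,\psi,\sigma$ as in the proof of (12), take $R=-u\mathbf e_1$, $F=y$, $\mathcal Y=[-1,1]\mathbf e_1$ and $\Phi=-\sigma'(t)\psi(y_1)\mathbf e_1$. Then $x_1(1)=\psi(\beta h\langle a,X(\theta)\rangle)$, and (11) applies again.

## 4 Weights That Attain the Lower Bounds

We encode the profile by independent bits. Most bits affect only a short time interval, so Lemma 1 limits their influence on the solution, even through the history term.

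### 4.1 Binary coordinates and influences

List the terms of (3), for all $\ell$ coordinates, level by level. This gives $\theta=\sum_{p\ge1}g_p\phi_p$. With $I_p=\{t:\phi_p(t)\ne0\}$, we have

$$
\|\phi_p\|_\infty\le Cp^{-H},\qquad |I_p|\le C/p,\qquad \#\{p\le u:t\in I_p\}\le C\log(2u)\quad(u\ge1). \tag{15}
$$

Let $\mathcal N$ be the standard normal distribution function. Write the binary digits of $\mathcal N(g_p)$ as signs $b_{p,l}\in\{-1,1\}$, $l\ge1$. These are independent uniform signs. Almost surely, they determine $\theta$ and are determined by it.

Give the bit $\nu=(p,l)$ the size $|\nu|=p\,2^{l/16}$. Then

$$
\#\{\nu:|\nu|\le u\}\le u\sum_{l\ge1}2^{-l/16}\le23u. \tag{16}
$$

Every square-integrable Hilbert-valued function of $\theta$ has an orthogonal expansion $f=\sum_Af_A\prod_{\nu\in A}b_\nu$ over finite sets $A$ of bits. Let $\theta^{(\nu)}$ be the profile obtained by flipping bit $\nu$. The influence of this bit is

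$$
\operatorname{Inf}_\nu(f)=\tfrac14\mathsf E\|f(\theta)-f(\theta^{(\nu)})\|^2=\sum_{A\ni\nu}\|f_A\|^2 .
$$

We regard $y^\theta(t)$ as an element of $L^2(\Omega)$, $y^\theta$ as an element of $L^2(\mathcal T\times\Omega)$, and $\theta$ as an element of $L^2(\mathcal T)$.

**Lemma 6.** *For a model in $\mathfrak D_\alpha$, a time $t$ and a bit $\nu=(p,l)$,*

$$
\operatorname{Inf}_\nu(x^\theta(t))\le C|\nu|^{-2-2\alpha H},\qquad \operatorname{Inf}_\nu(y^\theta)\le C|\nu|^{-1-2\alpha H},\qquad \operatorname{Inf}_\nu(\theta)\le C|\nu|^{-1-2H},
$$

$$
\operatorname{Inf}_\nu(y^\theta(t))\le C|\nu|^{-2-2\alpha H}+C\,\mathbf 1_{I_p}(t)\,|\nu|^{-2\alpha H}.
$$

*Proof.* The flip replaces $g_p$ by another standard normal variable $g_p'$. Put $\Delta=|g_p-g_p'|$. A number $z$ can lie between $g_p$ and $g_p'$ only if $|\mathcal N(g_p)-\mathcal N(z)|\le2^{-l}$ and $\max\{|g_p|,|g_p'|\}\ge|z|$. Hence

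$$
\mathsf E\Delta\le\int_{\mathbb R}\min\{2^{1-l},4e^{-z^2/2}\}\,dz\le C2^{-l/2},\qquad \mathsf E\Delta^2\le(\mathsf E\Delta\;\mathsf E\Delta^3)^{1/2}\le C2^{-l/4}.
$$

In particular, $\mathsf E\Delta^{2\alpha}\le C2^{-l/4}$. By (15),

$$
\|\theta(t)-\theta^{(\nu)}(t)\|\le C\Delta\,p^{-H}\mathbf 1_{I_p}(t).
$$

Use this directly for $\operatorname{Inf}_\nu(\theta)$, and insert it in (5) for the other three influences. Since $|I_p|\le C/p$, we obtain the stated bounds with $p^{-s}2^{-l/4}$ in place of each power $|\nu|^{-s}$. All the exponents satisfy $0<s\le4$, so $p^{-s}2^{-l/4}\le|\nu|^{-s}$. ∎

### 4.2 Similarity weights and extrapolation

For $N\ge e^{100}$, we now set

$$
M=\Big\lfloor\frac{\log N}{100}\Big\rfloor,\qquad \rho_\nu=\min\{1,(M/|\nu|)^2\},\qquad \lambda_\nu=\log(1/\rho_\nu),
$$

and write $\lambda(A)=\sum_{\nu\in A}\lambda_\nu$. From (16), for each fixed $\gamma>0$,

$$
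\sum_\nu\rho_\nu\le\int_0^123Ms^{-1/2}ds=46M,\qquad \sum_\nu\lambda_\nu|\nu|^{-1-2\gamma}\le C_\gamma M^{-2\gamma}. \tag{17}
$$

The second estimate follows by summing over the shells $2^jM<|\nu|\le2^{j+1}M$, $j\ge0$.

For $a\ge1$, generate $\theta'$ from $\theta$ by independently keeping each bit $\nu$ with probability $\rho_\nu^a$ and resampling it otherwise. The operator $T_af(\theta)=\mathsf E[f(\theta')\mid\theta]$ multiplies $f_A$ by $e^{-a\lambda(A)}$. Its density with respect to the profile law is the uniformly convergent product

$$
\kappa_a(\theta,\theta')=\prod_\nu(1+\rho_\nu^ab_\nu b_\nu'),\qquad 0\le\kappa_a\le e^{46M}.
$$

Draw the sources independently from (3), and define the convex similarity weights

$$
w_i^{(a)}(\theta)=\frac{\kappa_a(\theta,\theta^i)}{\sum_{i'}\kappa_a(\theta,\theta^{i'})}.
$$

If the denominator vanishes, use equal weights.

We combine these weights at several bandwidths. For an integer $1\le k\le M$, let

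$$
q_k(z)=\sum_{j=k}^{2k-1}\binom{2k-1}{j}z^j(1-z)^{2k-1-j}=\sum_{j=k}^{2k-1}c_jz^j,
$$

and put

$$
w_i=\sum_{j=k}^{2k-1}c_jw_i^{(j/k)},\qquad Q=\sum_{j=k}^{2k-1}c_jT_{j/k}. \tag{18}
$$

For $k=1$, this is $w_i=w_i^{(1)}$ and $Q=T_1$.

**Lemma 7.** *The weights (18) satisfy $\sum_iw_i=1$ and $\sum_i|w_i|\le8^{k-1}$. For square-integrable Hilbert-valued $f$, the following hold.*

*(i) If $\|f\|\le B$ everywhere, then for each fixed target, with expectation over the sources,*

$$
\Big(\mathsf E\Big\|\sum_iw_i(\theta)f(\theta^i)-Qf(\theta)\Big\|^2\Big)^{1/2}\le2BN^{-1/5}.
$$

*(ii) We have $\mathsf E\|f-Qf\|^2\le\frac2k\sum_\nu\lambda_\nu\operatorname{Inf}_\nu(f)$.*

*(iii) If $S$ is a set of bits with $\lambda(S)\le k/16$, then*

$$
\mathsf E\|f-Qf\|^2\le4^{-k}\,\mathsf E\|f\|^2+\frac{16}k\sum_{\nu\notin S}\lambda_\nu\operatorname{Inf}_\nu(f).
$$

*Proof.* We have $\sum_jc_j=q_k(1)=1$. Expanding the powers of $1-z$ gives

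$$
\sum_j|c_j|\le2^{k-1}\sum_{j\ge k}\binom{2k-1}j=8^{k-1}.
$$

This proves the claims about the weights.

For (i), fix $a\ge1$ and set

$$
D=\frac1N\sum_i\kappa_a(\theta,\theta^i),\qquad V=\frac1N\sum_i\kappa_a(\theta,\theta^i)f(\theta^i),\qquad \bar f=\sum_iw_i^{(a)}f(\theta^i).
$$

Then $V=D\bar f$, so $\bar f-T_af=(1-D)\bar f+(V-T_af)$. The sample means $D$ and $V$ have expectations $1$ and $T_af(\theta)$. Also, $\|\bar f\|\le B$ and $\mathsf E\kappa_a^2\le e^{46M}$. The root mean square of $\bar f-T_af$ is therefore at most $2Be^{23M}N^{-1/2}$. Sum over the bandwidths and use $8^ke^{23M}\le e^{26M}\le N^{0.26}$.

For (ii) and (iii), note that $1-q_k(z)$ is the probability of at least $k$ failures in $2k-1$ independent trials with success probability $z$. Markov's inequality and a union bound give

$$
0\le1-q_k(z)\le\min\{1,\ 2(1-z),\ (4(1-z))^k\},\qquad 0\le z\le1 .
$$

The operator $I-Q$ multiplies $f_A$ by $\mu_A=1-q_k(e^{-\lambda(A)/k})$. Thus $\mu_A^2\le\mu_A\le2\lambda(A)/k$, and Parseval's identity proves (ii).

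If $\lambda(A\setminus S)\le k/16$, then $\lambda(A)\le k/8$, and hence $\mu_A\le2^{-k}$. Otherwise, $\mu_A^2\le1\le16\lambda(A\setminus S)/k$. Parseval's identity now proves (iii). ∎

### 4.3 Exact orders of the transfer errors

**Theorem 8.** *Let the target follow (3), and let $\alpha\in\{1/2,1\}$, with $m\ge2$ if $\alpha=1/2$. The following hold for the class $\mathfrak D_\alpha$, uniformly in $N\ge3$ and $1\le W\le\infty$.*

*(i) $\mathcal E_{\rm avg}(N,W)\asymp(\log N)^{-\alpha H-1/2}\big(\log(1+\min\{W,N\})\big)^{-1/2}$.*

*(ii) $\mathcal E_{\rm resp}(N,1)\asymp(\log N)^{-\alpha H}$ and $\mathcal E_{\rm plug}(N,1)\asymp(\log N)^{-H}$.*

*(iii) If $\log W\ge(\log\log N)^5$, then $\mathcal E_{\rm resp}(N,W)$ and $\mathcal E_{\rm plug}(N,W)$ also have the order in (i).*

*Each order is attained with sources drawn independently from (3).*

*Proof.* The lower bounds are Theorem 5. For the upper bounds we may assume that $N$ is large, because copying one source gives bounded errors.

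*(i)* Use (18) with $k=\min\{M,1+\lfloor\log_8W\rfloor\}$. This is an $(N,W)$-rule, and $k\asymp\tau$. Apply Lemma 7(i)–(ii) to $f(\theta)=x^\theta(t)$. Lemma 6 and (17), with $\gamma=\alpha H+1/2$, give

$$
e_{\rm avg}\le CM^{-\alpha H-1/2}k^{-1/2}+CN^{-1/5}.
$$

The second term is absorbed by the first, since $k\le M\asymp\log N$.

*(ii)* Choose one random index $I$ with probabilities $w_i^{(1)}(\theta)$, and give that source weight one. Let $\theta'$ be generated from $\theta$ by the resampling that defines $T_1$. For square-integrable $f$,

$$
\mathsf E\|f(\theta)-f(\theta')\|^2=2\sum_A(1-e^{-\lambda(A)})\|f_A\|^2\le2\sum_\nu\lambda_\nu\operatorname{Inf}_\nu(f). \tag{19}
$$

For a bounded real function $\varphi$ of two profiles, apply Lemma 7(i) with $k=1$ to $\varphi(\theta,\cdot)$. This gives

$$
\mathsf E\varphi(\theta,\theta^I)\le\mathsf E\varphi(\theta,\theta')+2\|\varphi\|_\infty N^{-1/5}. \tag{20}
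$$

Take $\varphi=\|y^\theta-y^{\theta'}\|^2$. By (19), Lemma 6 and (17), we get $e_{\rm resp}^2\le CM^{-2\alpha H}$.

For the plug-in state, take $\varphi=\|x^\theta(t)-x^{\theta'}(t)\|^2+\int_0^1d^2$, with $d$ as in Lemma 1. The second estimate in (6) gives $\|\check x(t)-x^\theta(t)\|^2\le C\varphi(\theta,\theta^I)$. Apply (20), and then (19) to both $x^\theta(t)$ and $\theta$. Since $2H\le1+2\alpha H$,

$$
e_{\rm plug}^2\le C\big(M^{-1-2\alpha H}+M^{-2H}+N^{-1/5}\big)\le CM^{-2H}.
$$

*(iii)* Use the rule from (i). Now $k\ge c(\log\log N)^5$. Fix $t$ and let

$$
S=\{\nu=(p,l):\ t\in I_p,\ |\nu|\le\exp(k^{1/4})\}.
$$

By (15), at most $C\log^2(2u)$ bits satisfy $t\in I_p$ and $|\nu|\le u$. Also, $\lambda_\nu\le2\log|\nu|$. Hence $\lambda(S)\le Ck^{3/4}\le k/16$ for large $N$. The same count, summed over dyadic shells, gives

$$
\sum_{\nu\notin S,\ t\in I_p}\lambda_\nu|\nu|^{-2\alpha H}\le C\exp(-\alpha Hk^{1/4}).
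$$

Apply Lemma 7(i) and (iii) to $f(\theta)=y^\theta(t)$. By Lemma 6 and (17),

$$
\mathsf E\,\mathbb E\|\hat y(t)-y^\theta(t)\|^2\le C\Big(\frac{M^{-1-2\alpha H}}k+\exp(-\alpha Hk^{1/4})+N^{-2/5}\Big).
$$

The last two terms decay faster than every power of $\log N$. The bound is uniform in $t$, and the weights do not depend on $t$ or $S$. Integrating over $t$ bounds $e_{\rm resp}$. The first estimate in (6) gives $e_{\rm plug}\le Ce_{\rm resp}$. ∎

**Remark 3 (Number of neighbours).** By (19) and (20), the rule in (ii) also has $e_{\rm avg}\le CM^{-\alpha H-1/2}$. One randomly selected source thus attains all three convex rates. Convex aggregation over more sources can improve the optimal worst-case errors only by a constant factor. This is compatible with the gain observed for ten sources in [1].

## 5 Transfer by Refitting

We finally show that the stored states contain enough information for an algebraic rate. For $0<\varepsilon\le1/2$, let $\Gamma_\varepsilon$ be the set of profiles with $\theta(0)=0$ and $H/2$-Hölder seminorm at most $1/\varepsilon$. Level $j$ of (3) contributes at most $C2^{-jH/2}\max_k|g_{j,k}|$ to this seminorm. The seminorm therefore has a finite second moment, and

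$$
\mathsf P(\theta\notin\Gamma_\varepsilon)\le C\varepsilon^2. \tag{21}
$$

**Lemma 9.** *There is a constant $C_1\ge1$ with the following property. For every $\varepsilon\in(0,1/2]$, there is a list of at most $\exp(\varepsilon^{-C_1})$ models satisfying Assumption 1 such that the map $\theta\mapsto x^\theta$ of any model satisfying Assumption 1 is within $\varepsilon$ of a listed map, uniformly on $\Gamma_\varepsilon\times\mathcal T$.*

*Proof.* Let $D=\Gamma_\varepsilon\times\{\|x\|\le L\}\times\{\|y\|\le2\}$. Call a family of maps of $(\theta,x,y)$ *small* if, for some $C$ and all $\varepsilon,\delta\in(0,1/2]$, it splits into at most $\exp((\varepsilon\delta)^{-C})$ classes of uniform diameter at most $\delta$ on $D$. We use two closure properties.

*(a) Composition.* The evaluations $\theta\mapsto\theta(t)$, $t\in\mathcal T$, form a small family, by the Hölder bound. Sums and tuples from a fixed number of small families are small. Suppose a small family takes values on $D$ in a Euclidean ball of radius $C/\varepsilon$. Its compositions with all $C$-Lipschitz maps $\phi$ satisfying $\|\phi(0)\|\le C$ then form a small family. To see this, round the values of $\phi$ on a grid of mesh proportional to $\delta$.

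*(b) Averaging.* If a small family is uniformly bounded and uniformly $1/2$-Hölder, then the probability averages of its members form a small family. Indeed, rounding on a time grid gives a $\delta^2$-net of $D$ whose size has logarithm at most $(\varepsilon\delta)^{-C}$. By Hoeffding's inequality and a union bound over this net, each average is within $C\delta$ on $D$ of a mean of $\lceil(\varepsilon\delta)^{-C'}\rceil$ sampled members. The classes of these members determine that mean to within $\delta$.

Now let the model, the time and the noise path all vary. A value of the noise merely translates the argument $\xi$ and preserves the bounds in Assumption 1. By (a) and (b), the operators in (2) form a small family. By (a), so do the functions

$$
\operatorname{dist}\big(y,\mathcal Y(t,\theta(t)+\boldsymbol\zeta_t)\big).
$$

The uniform difference of two such functions on $\{\|y\|\le2\}$ bounds the Hausdorff distance between the sets. Inequality (7) also applies to VIs from different models. It shows that the VI solutions, viewed as maps of $(\theta,x)$, form a small and uniformly $1/2$-Hölder family.

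Apply (a) to compose with $\Phi$, (b) to take the expectation, and (a) to apply $\Pi_{\mathcal X}$, which is $1$-Lipschitz and fixes $0$. The right-hand sides $G(t,\theta,x)$ of (1) thus form a small family. By (b), so do their averages over time intervals.

Divide $\mathcal T$ into $\lceil1/\delta\rceil$ equal intervals, and let $\bar G$ be the average of $G$ on each. The fields are uniformly bounded on $D$ and uniformly Lipschitz in $x$, and the trajectories are $L$-Lipschitz in time. Hence

$$
\Big\|x^\theta(t)-\int_0^t\bar G(s,\theta,x^\theta(s))\,ds\Big\|\le C\delta .
$$

If the averages of two models lie in the same class on every interval, Gronwall's inequality shows that their trajectories differ by at most $C\delta$ on $\Gamma_\varepsilon$. Take $\delta=c\varepsilon$ and list one model for each sequence of classes that occurs. ∎

**Theorem 10.** *Let the sources and the target be independent with law (3). There is a predictor $\tilde x$, computed from the target profile and the pairs $(\theta^i,x^{\theta^i})$, $i\le N$, such that*

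$$
\big(\mathsf E\|\tilde x-x^\theta\|_\infty^2\big)^{1/2}\le CN^{-c}
$$

*for every model satisfying Assumption 1. The predictor depends on $n,m,\ell,H,L$ but does not know the model.*

*Proof.* We may assume that $N$ is large. Set $\varepsilon=(N/2)^{-1/(C_1+2)}$. From the list in Lemma 9, select the first model that reproduces $x^{\theta^i}$ to within $\varepsilon$ for every source in $\Gamma_\varepsilon$. Such a model exists. Let $\tilde x$ be its trajectory for the target.

Call a listed model *bad* if its error exceeds $\varepsilon$ on a subset of $\Gamma_\varepsilon$ of probability greater than $\varepsilon^2$. A fixed bad model passes the test with probability at most $e^{-N\varepsilon^2}$. Since $N\varepsilon^2=2\varepsilon^{-C_1}$, the probability that any bad model passes is at most $\exp(-\varepsilon^{-C_1})\le C\varepsilon^2$.

All trajectories are bounded by $L$. Together with (21), this gives $\mathsf E\|\tilde x-x^\theta\|_\infty^2\le C\varepsilon^2$. ∎

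**Remark 4.** This predictor searches a very large list and solves a DSVI for the target. Theorem 10 bounds the number of sources needed and says nothing about online cost.

## 6 Conclusion

Under Assumption 1 and the profile law (3), weighted transfer with time-independent and model-independent weights converges only logarithmically in the number of sources. Within this family, two changes to the method of [1] improve the worst-case exponent. One is to average the stored states instead of recomputing the state from averaged responses. The other is to allow signed weights, whose gain for the averaged state is of order $\sqrt{\log(1+W)}$ until $W$ reaches $N$. An algebraic rate requires leaving this family, and refitting achieves one.

We have not determined the response and plug-in errors when $0<\log W<(\log\log N)^5$. Time-dependent weights and an efficient version of Theorem 10 are also left open.
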